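# Two Level Hierarchical Time Minimizing Transportation: Tight Bounds on the Size of Exact Linear and Second-Order Cone Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonia and Puri solved the two level hierarchical time minimizing transportation problem through a sequence of restricted transportation problems. With $n$ sources and $n$ destinations, these have total size $O(n^4)$. It is shown here that, in the worst case, no single linear program of smaller order describes the convex hull of the optimal schedules. Explicit instances require $\Omega(n^4)$ inequalities, however many auxiliary variables and equations are used. For the convex envelope of the objective function the worst case is $\Theta(n^6)$. For any fixed number $k\ge2$ of levels the two sizes are $\Theta(n^{2k})$ and $\Theta(n^{2k+2})$, and the envelope of the classical one level objective has worst-case size $\Theta(n^4)$. The bounds use no complexity hypothesis. They remain valid with second-order cone constraints and with semidefinite constraints of bounded order. They concern exact descriptions of these convex sets, and not the time needed to find one optimal schedule.

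**Key Words:** Concave minimization, time minimizing transportation problem, hierarchical optimization, convex envelope, extended formulation.

**AMS subject classification:** 90C27, 90C26, 90C08, 90C57.

## 1 Introduction

A concave minimization problem over a polytope becomes a convex problem when its objective function is replaced by its convex envelope, that is, its largest convex underestimator. Branch-and-bound methods in the line of Falk and Soland (1969) rest on such envelopes. An envelope is useful only if it has a short description, and auxiliary variables can shorten a description greatly. A lower bound must therefore allow for every choice of such variables.

Bounds of this kind go back to Yannakakis (1991). They are exponential for several polytopes of hard problems (Fiorini et al. (2015)). For polytopes that do have polynomial descriptions, the right exponent is harder to identify. The assignment polytope needs $n^2$ inequalities for $n\ge4$ (Fiorini et al. (2013)), and a nearly cubic bound for the spanning tree polytope has appeared only recently (arXiv:2612.14834). The standard description of a union of polytopes is due to Balas (1998). Conforti et al. (2020) showed that, for suitable pairs of polytopes, its number of auxiliary variables has optimal order among formulations of polynomial size.

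The time minimizing transportation problem (Hammer (1969), Garfinkel and Rao (1971)) is a concave minimization problem (Bansal and Puri (1980)). Let $I$ and $J$ be sets of $n$ sources and $n$ destinations, with positive availabilities $a_i$ and requirements $b_j$ of equal total. The schedules form the polytope

$$S=\Big\{X\ge0:\ \sum_{j}x_{ij}=a_i\ (i\in I),\quad \sum_i x_{ij}=b_j\ (j\in J)\Big\}.$$

Let the links $I\times J$ carry times $t_{ij}\ge0$ and be partitioned into levels $L_1,\dots,L_k$. Put

$$T_h(X)=\max\{t_{ij}:(i,j)\in L_h,\ x_{ij}>0\},\qquad F(X)=\sum_{h=1}^kT_h(X),$$

where an empty maximum is $0$. Minimizing $F$ over $S$ is the classical problem when $k=1$. When $k=2$ it is the hierarchical problem of Sonia and Puri (2004), since a minimizer of $F$ automatically contains an optimal reply of the Level-II decision maker.

If each level has at most $l$ distinct positive times, the algorithm of Sonia and Puri solves $O(l)$ restricted problems with $n^2$ variables each. Here $l$ may be of order $n^2$. Later methods for two levels (Sharma et al. (2015), Xie et al. (2017)) and three levels (Jain et al. (2021)) also search through time thresholds; Paladugu and Khurana (2026) review this work. The hardness results of Richey and Punnen (1992) and Friemel et al. (2026) require the number of levels to grow, and so do not apply to two levels.

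The present paper asks whether the list of restricted problems can be compressed into one smaller convex program. Two sets are considered:

$$\mathcal O=\operatorname{conv}\{X\in S: F(X)=\min_S F\},\qquad \mathcal E=\operatorname{conv}\{(X,z):X\in S,\ z\ge F(X)\}.$$

A description of $\mathcal O$ allows any linear cost to be minimized among the fastest schedules. The set $\mathcal E$ is the epigraph of the convex envelope of $F$, and a description of it allows time plus any linear cost to be minimized. For fixed $k$ and $k^2\le l\le n^2$, the worst-case number of linear or second-order cone constraints is shown to be as follows.

| Set | $k$ levels, at most $l$ distinct positive times in each | Two levels, arbitrary times |
|---|---|---|
| $\mathcal O$ (for $k\ge2$) | $\Theta(l^{k-1}n^2)$ | $\Theta(n^4)$ |
| $\mathcal E$ (for $k\ge1$) | $\Theta(l^{k}n^2)$ | $\Theta(n^6)$ |

The upper bounds are direct applications of the construction of Balas. The lower bounds are the contribution of this paper. To the author's knowledge, the best earlier lower bound for either set is the bound $n^2$ inherited from the assignment polytope.

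To obtain the lower bounds, a face of $\mathcal O$ or $\mathcal E$ is projected onto a polytope that records all pairs of entries of a tuple. The main difficulty is that flow cannot be copied. A unit of flow must reveal the time thresholds through the arcs it uses, without losing track of which of $\Theta(n)$ lanes it occupies, and only $O(n)$ nodes are available. This is achieved by nesting a hypercube construction inside a lattice construction.

Several ingredients have precedents.

- The quadratic inequalities in Theorem 2.2 are those used by Fiorini et al. (2015). Gajarský et al. (2018) derived from that work parameterized bounds that do not determine the exponent.
- Lower bounds for products of small cones were developed by Fawzi and Parrilo (2013) and Averkov (2019), and in terms of chains of faces by Saunderson (2020). The sampling argument below follows Karger et al. (1995).
- The hypercube is a standard source of large induced matchings (see Fox et al. (2017)). Squared distances in a lattice serve a similar purpose in Alon et al. (2013), and matchings singled out by node potentials appear in Yoshida (2026).
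- Complementary times in two levels are used to force a choice by Friemel et al. (2026).

Section 2 contains all the proofs. Section 3 collects the construction into an algorithm that generates the instances, Section 4 illustrates two of its components, and Section 5 discusses the scope of the results.

## 2 Theoretical Development

Write $[r]=\{0,1,\dots,r-1\}$, and let $\mathbf 1(\cdot)$ denote the indicator of a condition. A *formulation of order $d$* of a convex set $P$ is a representation

$$P=\pi(Q),\qquad Q=\{w\in\mathcal A:\ g_\rho(w)\in\Gamma_\rho,\ \rho=1,\dots,R\}.$$

Here $\mathcal A$ is a finite-dimensional affine space and the maps $\pi$ and $g_\rho$ are affine. Each $\Gamma_\rho$ is a finite-dimensional convex set in which a strictly increasing chain of non-empty faces has at most $d$ members. The least possible $R$ is denoted by $\operatorname{xc}_d(P)$. Variables and linear equations are not counted.

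Linear inequalities have order $2$, and second-order cone constraints of any dimension have order $3$. A semidefinite constraint on an $r\times r$ matrix has order $r+1$, as does an arbitrary convex constraint on $r$ affine forms. Throughout, $d\ge2$, so that $\operatorname{xc}_d\le\operatorname{xc}_2$.

The first theorem records the upper bounds.

**Theorem 2.1.** *If each level has at most $l$ distinct positive times, then*

$$\operatorname{xc}_2(\mathcal O)\le(l+1)^{k-1}n^2,\qquad \operatorname{xc}_2(\mathcal E)\le(l+1)^kn^2+1.$$

*Proof.* Consider the vectors $\tau$ in which $\tau_h$ is $0$ or a time of level $h$, and put $S(\tau)=\{X\in S:T_h(X)\le\tau_h\ \forall h\}$. For each $\tau$ in a given family introduce a scalar $\lambda_\tau$ and a matrix $X^\tau\ge0$. Require $X^\tau$ to have row sums $\lambda_\tau a_i$, column sums $\lambda_\tau b_j$, and zero entries on the links of $L_h$ with time above $\tau_h$. These conditions imply $\lambda_\tau\ge0$. Together with $\sum\lambda_\tau=1$ and $X=\sum X^\tau$, they describe $\operatorname{conv}\bigcup S(\tau)$ with $n^2$ inequalities per vector.

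For $\mathcal O$, take the vectors with $\sum_h\tau_h=\min_SF$. Each is determined by $k-1$ of its entries. For $\mathcal E$, take all vectors and add $z\ge\sum_\tau\lambda_\tau\sum_h\tau_h$. □

**Remark 2.1.** Neither an affine map nor intersection with an affine subspace increases $\operatorname{xc}_d$. Moreover, if an affine function $f$ is non-negative on a set $\Omega$, then

$$(\operatorname{conv}\Omega)\cap\{f=0\}=\operatorname{conv}(\Omega\cap\{f=0\}).$$

This operation will be called *restriction to $f=0$*. It may be applied repeatedly.

Let $K\ge2$ and let $V_1,\dots,V_K$ be finite non-empty sets. For $v\in V_1\times\dots\times V_K$, let $\chi^v$ be the vector with coordinates $\mathbf 1(v_r=\alpha,\ v_s=\beta)$, where $r<s$, $\alpha\in V_r$ and $\beta\in V_s$. Let $\Pi(V_1,\dots,V_K)$ be the convex hull of these vectors. The next theorem shows that, up to a constant factor, this polytope needs one constraint per tuple.

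**Theorem 2.2.** *There is a constant $c(K,d)>0$ such that, whenever $\prod_r|V_r|\ge2$,*

$$\operatorname{xc}_d\big(\Pi(V_1,\dots,V_K)\big)\ge c(K,d)\prod_r|V_r|.$$

*Proof.* Take a formulation with $R$ constraints. As $\Pi$ is not an affine space, $R\ge1$. For each tuple $v$ fix $w_v\in Q$ with $\pi(w_v)=\chi^v$.

Choose random subsets $A_r\subseteq V_r$, including every element independently with probability $1/2$. Put $\kappa(v)=|\{r:v_r\in A_r\}|$. Since $(\kappa-1)^2=1-\kappa+2\binom\kappa2$, there is an affine function $f$ with $f(\chi^v)=(\kappa(v)-1)^2$ for all $v$. It is non-negative on $\Pi$.

Let $G_\rho$ be the smallest face of $\Gamma_\rho$ containing all $g_\rho(w_u)$ with $\kappa(u)=1$. It is empty if there is no such $u$. Say that constraint $\rho$ *catches* $v$ if $\kappa(v)=0$ and $g_\rho(w_v)\notin G_\rho$.

*Claim I. Every $v$ with $\kappa(v)=0$ is caught by some constraint.*

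This is clear if no $u$ has $\kappa(u)=1$. Otherwise let $\bar w$ be the average of the points $w_u$ with $\kappa(u)=1$. Every point of a convex set lies in the relative interior of one of its faces (Rockafellar (1970), Theorem 18.2). The face of $\Gamma_\rho$ that has $g_\rho(\bar w)$ in its relative interior contains all the averaged points, and hence contains $G_\rho$.

If $v$ is not caught, this face contains $g_\rho(w_v)$ for every $\rho$. Then $\bar w+\varepsilon(\bar w-w_v)\in Q$ for small $\varepsilon>0$. At that point $f\circ\pi$ equals $-\varepsilon$, a contradiction.

*Claim II. The expected number of tuples caught by one constraint is at most $\gamma=\sum_{j\ge1}j^K(j+1)^d2^{-j}$.*

Fix $\rho$ and $r$, and condition on the sets $A_s$ with $s\ne r$. For $\alpha\in V_r$ put

$$Y_\alpha=\{g_\rho(w_u):\ u_r=\alpha,\ \ u_s\notin A_s\text{ for all }s\ne r\}.$$

Scan $V_r$ in a fixed order while maintaining a face $H$ of $\Gamma_\rho$, initially empty. Call $\alpha$ *fresh* if $Y_\alpha\not\subseteq H$ when $\alpha$ is reached. If $\alpha$ is fresh and belongs to $A_r$, replace $H$ by the smallest face containing $H\cup Y_\alpha$. Let $\nu_r$ be the number of fresh elements.

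Each replacement strictly enlarges $H$, so at most $d$ fresh elements belong to $A_r$. Whether an element is fresh is decided before its membership in $A_r$ is examined. Therefore $\Pr(\nu_r\ge j)$ is at most the probability that $j$ fair coins show at most $d$ heads, which is at most $(j+1)^d2^{-j}$. Hence $\mathbb E\,\nu_r^K\le\gamma$.

For $\alpha\in A_r$, the tuples defining $Y_\alpha$ have $\kappa=1$. Thus $H\subseteq G_\rho$ throughout the scan. If $\rho$ catches $v$, then $g_\rho(w_v)\in Y_{v_r}\setminus G_\rho$, so $v_r$ is fresh. This holds for every $r$. The number of tuples caught by $\rho$ is therefore at most $\prod_r\nu_r\le\frac1K\sum_r\nu_r^K$, which proves the claim.

The expected number of tuples with $\kappa(v)=0$ is $2^{-K}\prod_r|V_r|$. By the two claims it is at most $R\gamma$. □

The polytope $\Pi$ must now be found inside a transportation problem. The following device is used for this purpose.

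A *switch* is an acyclic directed graph with real arc weights, a set of *lanes* and a set of *settings*. Each lane has its own input node, with no entering arc, and its own output node, with no leaving arc. A setting blocks some nodes other than inputs and outputs, and all settings block the same positive number of nodes. A *route* under a setting is a path from an input to an output that avoids the blocked nodes.

Switches with the same lanes are joined *in series* by identifying the outputs of one with the corresponding inputs of the next. The weights will not be part of the transportation data. They only serve to specify a restriction in the sense of Remark 2.1.

**Theorem 2.3.** *For every integer $D\ge2$ there is a switch with $2^{D-1}$ lanes, settings $y\in[D^4]$ and at most $32\cdot2^{D-1}$ nodes that has the following property. Under setting $y$, each input starts exactly one route. This route ends at the output of the same lane and has weight $y$.*

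*Proof.* Let the lanes be the antipodal pairs $\{\eta,\bar\eta\}$ in $\{0,1\}^D$. Index the coordinates by $[D]$, with unit vectors $e_j$. Take three copies $U_1,U_2,U_3$ of $\{0,1\}^D$. Join the input of each lane to its two members in $U_1$, and join its two members in $U_3$ to its output. Whenever $\eta_j=0$, add an arc of weight $j$ from $\eta\in U_1$ to $\eta+e_j\in U_2$, and an arc from $\eta+e_j\in U_2$ to $\eta\in U_3$. Unspecified weights are zero.

Setting $j\in[D]$ blocks the nodes of $U_1$ and $U_3$ whose $j$th coordinate is $1$, and the nodes of $U_2$ whose $j$th coordinate is $0$. Exactly one member $\eta$ of each lane survives in $U_1$. An arc between surviving nodes of consecutive copies must change coordinate $j$. Hence the only route from the input is $\eta,\ \eta+e_j,\ \eta$. It returns to its lane and has weight $j$.

This switch has $8\cdot2^{D-1}$ nodes, and every setting blocks $3\cdot2^{D-1}$ of them. Join four copies in series, multiply their weights by $1,D,D^2,D^3$, and set them to the base-$D$ digits of $y$. □

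The switch of Theorem 2.3 will be called a *toll*. It has only polylogarithmically many settings. The next theorem uses tolls to impose lattice potentials, and so obtains polynomially many settings while keeping the size linear.

**Theorem 2.4.** *There is a constant $N_0$ such that, for all integers $N\ge N_0$ and $1\le q\le N^{1/3}$, some switch with lanes $[N]$, settings $[q]$ and at most $320N$ nodes has the following properties.*

1. *Under every setting, all routes have non-negative weight.*
2. *Under setting $\xi$, the input of lane $v$ starts exactly one route $P(v,\xi)$ of weight zero, and this route ends at the output of lane $v$.*
3. *There are arcs $e(v,\xi)$ such that $P(v',\xi')$ contains $e(v,\xi)$ if and only if $(v',\xi')=(v,\xi)$.*

*Proof.* Fix $D\ge2$ and let $\Lambda$ be the set of lanes of a toll. Put $G=[D^2]^D$ and $G'=[D^2+D]^D$, so that $|G'|=(1+1/D)^D|G|<3|G|$. A switch with lanes $G\times\Lambda$ and settings $\xi\in[D]^D$ is built first. It consists of three tiers of tolls.

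| Tier | One toll for each | Weights multiplied by | Setting of the toll under $\xi$ |
|---|---|---|---|
| 1 | $u\in G$ | $2$ | $\langle\xi,u\rangle$ |
| 2 | $w\in G'$ | $-4$ | $\langle\xi,w\rangle$ |
| 3 | $u'\in G$ | $2$ | $\langle\xi,u'+\xi\rangle$ |

These settings exist because $u,w,u'+\xi\in G'$ and $D(D-1)(D^2+D-1)<D^4$. The total number of blocked nodes does not depend on $\xi$.

For all $u,w,u'$ and $\lambda\in\Lambda$, join output $\lambda$ of the first-tier toll $u$ to input $\lambda$ of the second-tier toll $w$, with weight $\|w-u\|^2$. Join output $\lambda$ of that toll to input $\lambda$ of the third-tier toll $u'$, with weight $\|w-u'\|^2$. The inputs of the switch are those of the first tier, and its outputs are those of the third.

By Theorem 2.3, a route from input $(u,\lambda)$ is specified by an arbitrary choice of $w$ and $u'$, and it ends at output $(u',\lambda)$. Its weight is

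$$2\langle\xi,u\rangle+\|w-u\|^2-4\langle\xi,w\rangle+\|w-u'\|^2+2\langle\xi,u'+\xi\rangle=\|w-u-\xi\|^2+\|w-u'-\xi\|^2.\tag{2.1}$$

This is non-negative, and it vanishes exactly when $w=u+\xi$ and $u'=u$. Every route has exactly one arc between the first two tiers. On a route of weight zero this arc determines $u$, $\lambda$ and $\xi=w-u$. Properties 1–3 follow. The switch has $N_D=D^{2D}2^{D-1}$ lanes, $D^D$ settings and at most $32|\Lambda|(2|G|+|G'|)\le160N_D$ nodes.

Given $N$, take the largest $D$ with $N_D\le N$. For large $N$,

$$N<(D+1)^{2D+2}2^D\le D^{3D},$$

so $q\le D^D$. Place $\lceil N/N_D\rceil$ copies side by side, all with the same setting. They have at most $320N$ nodes. Retain $q$ of the settings and $N$ of the lanes, regarding the inputs and outputs of the surplus lanes as ordinary nodes. Properties 1–3 are preserved. □

The switch of Theorem 2.4 will be called a *reader*.

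**Remark 2.2.** The instances are most easily described as networks without loops or parallel arcs. Such a network has origins with given supplies and no entering arcs, equally many terminals with given demands and no leaving arcs, and transit nodes whose throughput is bounded by a capacity.

The usual conversion to a transportation problem is used. Each origin gives a source and each terminal a destination. Each transit node gives both, with availability and requirement equal to its capacity. Call a link $(u,v)$ *proper* if it is an arc or if $u=v$. The schedules that use only proper links correspond affinely and bijectively to the flows, with link $(v,v)$ carrying the unused capacity of $v$.

The resulting problem is square, and isolated transit nodes of capacity $1$ may be added to enlarge it. A proper link has time $0$ and lies in $L_1$ unless stated otherwise.

The *main network* is defined next. Its parameters are $k\ge1$, integers $N$ and $q$ as in Theorem 2.4, and an integer $C\ge p$, where $p=q^3$. Put $K=6k+2$. A vector $\sigma=(\sigma_1,\dots,\sigma_{6k})\in[q]^{6k}$ is identified with $(y_1,\dots,y_{2k})\in[p]^{2k}$ by reading consecutive triples of entries as numbers in base $q$.

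*The track.* There are $K$ stages, each consisting of $6k$ readers in series. The vector $\sigma$ gives the $r$th reader of every stage the setting $\sigma_r$. An origin of supply $1$ is joined to all inputs of the first stage. All outputs of each stage are joined to all inputs of the next, and those of the last stage to a terminal of demand $1$. These additional arcs have weight zero. All nodes of the readers have capacity $1$.

For $1\le g\le2k$ and $y\in[p]$, let $Z_g(y)$ be the set of nodes blocked, when $y_g=y$, in the $3K$ readers governed by the digits of $y_g$. All these sets have the same size $W$, and sets with different indices $g$ are disjoint.

*The controls.* For each $g$ add an origin $o_g$ with supply $W$, a terminal $o'_g$ with demand $W$, and transit nodes $\alpha_{g,y},\beta_{g,y},\beta'_{g,y},\alpha'_{g,y}$ of capacity $W$ for $y\in[p]$. Add the arcs

$$o_g\to\alpha_{g,y},\qquad \beta_{g,y}\to\zeta\to\beta'_{g,y}\quad(\zeta\in Z_g(y)),\qquad \alpha'_{g,y}\to o'_g,$$

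and two *banks* of timed arcs,

$$\{\alpha_{g,y'}\to\beta_{g,y}:\ y,y'\in[p]\},\qquad\{\beta'_{g,y}\to\alpha'_{g,y'}:\ y,y'\in[p]\}.$$

If $g=2h-1$, the timed arcs lie in $L_h$ and have time $Cy+y'$. If $g=2h$, they lie in $L_h$ and have time $Cy'+y$.

Each level thus has four banks, and within a bank all times are distinct. Every flow $X$ sends exactly $W$ units through each bank. Hence the linear function

$$\mu_h(X)=\frac1{4W}\sum_{e\text{ timed},\ e\in L_h}t_ex_e$$

is an average of times used in level $h$, and

$$\mu_h(X)\le T_h(X).\tag{2.2}$$

**Theorem 2.5.** *Let $\Omega$ be the set of flows in the main network for which (2.2) is an equality for all $h$. Each $X\in\Omega$ has $T_h(X)=Cy_{2h-1}+y_{2h}$ for all $h$, for some $(y_1,\dots,y_{2k})\in[p]^{2k}$. Moreover,*

$$\operatorname{xc}_d(\operatorname{conv}\Omega)\ge c(6k+2,d)\,q^{6k}N^2.$$

*Proof.* Equality in (2.2) means that all timed arcs used in level $h$ have the same time, say $Cy_{2h-1}+y_{2h}$. Each bank then uses a single arc, which carries $W$ units. Consequently $\beta_{g,y_g}$ and $\beta'_{g,y_g}$ have throughput $W$, while $\beta_{g,y}$ and $\beta'_{g,y}$ are idle for $y\ne y_g$.

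The set $Z_g(y_g)$ consists of $W$ nodes of capacity $1$. Each of them must therefore receive one unit from $\beta_{g,y_g}$, send one unit to $\beta'_{g,y_g}$, and carry nothing else. What remains of $X$ is a unit flow along the track that avoids the nodes blocked by the corresponding $\sigma$. Conversely, every $\sigma$ together with such a unit flow gives a member of $\Omega$.

The track is acyclic. Hence $\operatorname{conv}\Omega$ is the convex hull of the flows $X(\sigma,P)$, where $P$ is a path from the origin to the terminal of the track that is unblocked under $\sigma$.

The total weight of the flow on the track is a linear function. By property 1 it is non-negative at every $X(\sigma,P)$. Restrict to weight zero. By property 2, the surviving paths are those that keep to one lane $v_s$ throughout each stage $s$ and take the route of weight zero in every reader. There is exactly one surviving flow for each $\sigma\in[q]^{6k}$ and each $v=(v_1,\dots,v_K)\in[N]^K$. At this flow:

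- the arc $e(i,j)$ of the $r$th reader of stage $s$ carries $\mathbf 1(v_s=i,\ \sigma_r=j)$, by property 3;
- the arc from output $i$ of stage $K-1$ to input $j$ of stage $K$ carries $\mathbf 1(v_{K-1}=i,\ v_K=j)$.

For each $r\le6k$, restrict further to zero flow on all arcs $e(i,j)$ with $i\ne j$ in the $r$th reader of stage $r$. This imposes exactly the conditions $v_r=\sigma_r$. The remaining flows are indexed by $v\in[q]^{6k}\times[N]^2$.

Every coordinate of $\chi^v$ is now the flow on a fixed arc. For a pair $r<s$ with $r\le6k$, the arc lies in the $r$th reader of stage $s$. The only other pair is $(K-1,K)$, and its arcs lie between the last two stages. Projection onto these arcs gives $\Pi([q],\dots,[q],[N],[N])$. The bound follows from Remark 2.1 and Theorem 2.2. □

Theorem 2.5 is enough for the envelope. To treat $\mathcal O$, all the time vectors occurring in $\Omega$ must be made optimal at once. This is done by a second network, in which one further level takes up whatever remains of a fixed total time.

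The *budget network* has parameters $k\ge2$ and $C\ge2$. Put $B=C^2-1$. There is one origin with supply $B$ and one terminal with demand $B$. The transit nodes are:

- $u_{h,i}$, of capacity $C$, for $1\le h\le k$ and $0\le i\le C-1$;
- $v_{h,j}$, of capacity $1$, for $1\le h\le k$ and $1\le j\le C-1$;
- $r_1$, of capacity $C(C-1)$, and $r_2$, of capacity $C-1$.

Arcs of time zero lead from the origin to every $u_{h,i}$, from every $v_{h,j}$ to $r_2$, and from $r_1$ and $r_2$ to the terminal. Level $h$ contains the arcs $u_{h,i}\to r_1$ of time $C(i+1)$ and the arcs $u_{h,i}\to v_{h,j}$ of time $Ci+j$. Let $\phi_h(Y)$ be the total flow entering $u_{h,0},\dots,u_{h,C-1}$. It is a linear function of the flow $Y$.

**Theorem 2.6.** *Every flow $Y$ in the budget network has $F(Y)\ge B$. If $F(Y)=B$, then $T_h(Y)=\phi_h(Y)$ for all $h$. For any non-negative integers $i_h,j_h$ with $\sum_hi_h=\sum_hj_h=C-1$, there is a flow with $F(Y)=B$ and $T_h(Y)=Ci_h+j_h$ for all $h$.*

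*Proof.* The capacities of $r_1$ and $r_2$ add up to $B$, so both nodes are saturated. Suppose that $F(Y)\le B$, and write $T_h(Y)=Ci_h+j_h$ with $0\le j_h<C$.

Only the nodes $u_{h,i}$ with $i<i_h$ can ship to $r_1$, so $\sum i_h\ge C-1$. Since $F(Y)\le C^2-1$, it follows that $\sum i_h=C-1$ and $\sum j_h\le C-1$. Each of these nodes must then send its whole capacity to $r_1$.

All arcs leaving a node $u_{h,i}$ with $i>i_h$ have time above $T_h(Y)$. Thus $v_{h,j}$ can be supplied only by $u_{h,i_h}$, and only when $j\le j_h$. Saturation of $r_2$ forces $\sum j_h=C-1$, with one unit passing through each such $v_{h,j}$. Therefore $F(Y)=B$ and $\phi_h(Y)=Ci_h+j_h$.

Conversely, for any $i_h,j_h$ as in the statement, the shipments just described form a flow with $T_h(Y)\le Ci_h+j_h$. These bounds add up to $B$, so all of them are equalities. □

The last theorem combines the two networks.

**Theorem 2.7.** *For every $k\ge1$ there are an integer $n_0$ and positive constants $c_{k,d}$, $d\ge2$, such that the following holds whenever $n\ge n_0$ and $k^2\le l\le n^2$.*

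*(a) Some $n\times n$ instance with $k$ levels has $\operatorname{xc}_d(\mathcal E)\ge c_{k,d}\,l^kn^2$ for every $d\ge2$.*

*(b) If $k\ge2$, some $n\times n$ instance with $k$ levels has $\operatorname{xc}_d(\mathcal O)\ge c_{k,d}\,l^{k-1}n^2$ for every $d\ge2$.*

*In both instances the times are integers between $0$ and $l$, and the availabilities and requirements are positive integers not exceeding $n^2$.*

*Proof.* Take $C=kp$. Since $p\le N$, there is a constant $m_k$ such that a main network with at most $k$ levels and a budget network together have at most $m_kN$ nodes. Put $N=\lfloor n/m_k\rfloor$, and choose $n_0$ so that $N\ge N_0$. Let $q$ be the largest integer with $q^3\le N$ and $k^2q^6\le l$. Then $q\ge1$ and

$$q^6\ge\tfrac1{64}\min\{N^2,\ l/k^2\}.$$

As $l\le n^2$, both $N/n$ and $q^6/l$ are bounded below by positive constants depending only on $k$.

The networks below are converted and enlarged to size $n\times n$ as in Remark 2.2. All times will be at most $C^2\le l$. All availabilities and requirements will be at most $\max\{W,C^2\}\le n^2$.

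*Case I: the envelope.* Use the main network with $k$ levels. Place the improper links in $L_1$ with time $0$. The set $\mathcal E$ is generated by the points $(X,z)$ with $X\in S$ and $z\ge F(X)$. Restrict first to zero shipment on the improper links.

By (2.2), the function $z-\sum_h\mu_h(X)$ is non-negative at the remaining generators. It vanishes exactly when $X\in\Omega$ and $z=F(X)$. Restricting to its zeros and dropping $z$ yields $\operatorname{conv}\Omega$. Theorem 2.5 now gives (a).

*Case II: the optimal schedules.* Use the disjoint union of the main network with levels $1,\dots,k-1$ and the budget network with levels $1,\dots,k$, both with the same $C$. Place the improper links in $L_1$ with time $C^2$.

A schedule that uses an improper link has value above $B$. Any other schedule is a pair $(X,Y)$ of flows in the two networks. Its value is $\sum_h\max\{T_h(X),T_h(Y)\}$, where $T_k(X)=0$. By Theorem 2.6 this value is at least $B$, with equality exactly when

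$$F(Y)=B\quad\text{and}\quad T_h(X)\le\phi_h(Y)\ \text{ for all }h<k.\tag{2.3}$$

Let $X\in\Omega$, with $T_h(X)=Cy_{2h-1}+y_{2h}$. Put $i_h=y_{2h-1}$ and $j_h=y_{2h}$ for $h<k$. Each of $\sum_{h<k}i_h$ and $\sum_{h<k}j_h$ is at most $(k-1)(p-1)\le C-1$, so non-negative $i_k$ and $j_k$ complete these sums to $C-1$. Theorem 2.6 then provides a flow $Y_X$ with $F(Y_X)=B$ and $\phi_h(Y_X)=T_h(X)$ for $h<k$. In particular the optimal value is $B$, and (2.3) characterizes the optimal schedules.

By (2.2) and (2.3), the linear function

$$\sum_{h<k}\big(\phi_h(Y)-\mu_h(X)\big)$$

is non-negative at every optimal schedule. It can vanish there only if $X\in\Omega$, and it does vanish at $(X,Y_X)$ for every $X\in\Omega$. Restricting $\mathcal O$ to its zeros and dropping $Y$ therefore yields $\operatorname{conv}\Omega$. Theorem 2.5, applied with $k-1$ levels, gives (b). □

**Remark 2.3.** No level has more than $n^2$ distinct times. Taking $l=n^2$ in Theorems 2.1 and 2.7 shows that, for fixed $k$ and $d$, the worst-case sizes are $\Theta(n^{2k})$ for $\mathcal O$ when $k\ge2$, and $\Theta(n^{2k+2})$ for $\mathcal E$ when $k\ge1$.

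## 3 Algorithm

The instances are explicit, since randomness enters only the analysis in Theorem 2.2. Given $n\ge n_0$ and $4\le l\le n^2$, the following steps generate the two level instance of Theorem 2.7(b) in polynomial time.

**Step 1** Choose $N$ and $q$ as in the proof of Theorem 2.7 with $k=2$. Put $p=q^3$ and $C=2p$.

**Step 2** Find the largest $D$ with $D^{2D}2^{D-1}\le N$. Build the toll of Theorem 2.3 and from it the reader of Theorem 2.4.

**Step 3** Form a track of eight stages with six readers each. List the sets $Z_1(y)$ and $Z_2(y)$ for $y\in[p]$.

**Step 4** Attach the two controls, placing their four banks in Level-I.

**Step 5** Add a disjoint budget network with two levels.

**Step 6** Convert the network to an $n\times n$ transportation problem by Remark 2.2. Place the improper links in Level-I with time $C^2$.

The optimal value of this instance is $C^2-1$. For the instance of Theorem 2.7(a), use fourteen stages of twelve readers and two controls in each level, omit Step 5, and give the improper links time $0$.

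## 4 Numerical Illustration

The complete instances are too large to display, so two components are shown at their smallest size.

Consider the three-tier switch with $D=2$. Here $G=\{0,\dots,3\}^2$ and $G'=\{0,\dots,5\}^2$, and there are $32$ lanes and four settings. Take $\xi=(1,1)$ and start at $u=(2,1)$. The five terms on the left of (2.1) are listed for four routes.

| $w$ | $u'$ | Tier 1 | Arc | Tier 2 | Arc | Tier 3 | Weight |
|---|---|---|---|---|---|---|---|
| $(3,2)$ | $(2,1)$ | 6 | 2 | −20 | 2 | 10 | **0** |
| $(2,1)$ | $(2,1)$ | 6 | 0 | −12 | 0 | 10 | 4 |
| $(3,2)$ | $(3,1)$ | 6 | 2 | −20 | 1 | 12 | 1 |
| $(3,1)$ | $(2,0)$ | 6 | 1 | −16 | 2 | 8 | 1 |

The route of weight zero returns to its own lane. Its arc from $(2,1)$ to $(3,2)$ reveals both the lane and the setting.

Next consider the budget network with $k=2$ and $C=2$, so that $B=3$. In level $h$, the arcs $u_{h,0}\to v_{h,1}$, $u_{h,0}\to r_1$, $u_{h,1}\to v_{h,1}$ and $u_{h,1}\to r_1$ have times $1,2,3$ and $4$. There are four optimal flows.

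| Two units reach $r_1$ from | One unit reaches $r_2$ through | $(T_1,T_2)$ | $(\phi_1,\phi_2)$ |
|---|---|---|---|
| $u_{2,0}$ | $u_{2,1},\ v_{2,1}$ | $(0,3)$ | $(0,3)$ |
| $u_{2,0}$ | $u_{1,0},\ v_{1,1}$ | $(1,2)$ | $(1,2)$ |
| $u_{1,0}$ | $u_{2,0},\ v_{2,1}$ | $(2,1)$ | $(2,1)$ |
| $u_{1,0}$ | $u_{1,1},\ v_{1,1}$ | $(3,0)$ | $(3,0)$ |

At each of them the concave shipment times agree with the linear functions $\phi_h$, as Case II of Theorem 2.7 requires.

## 5 Concluding Remarks

(a) With one level, the optimal schedules form a face of $S$, and $n^2$ inequalities describe them. A second level raises the worst case to $\Theta(ln^2)$. Thus the decomposition underlying the method of Sonia and Puri, with one restricted transportation problem for each candidate pair of times, has optimal worst-case size up to a constant factor as a description of all optimal schedules. The theorem does not bound the running time of an algorithm that seeks only one of them.

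(b) The envelopes of $T_1$ and $T_2$ can each be described with $O(n^4)$ inequalities, by the argument of Theorem 2.1. The envelope of their sum can require $\Omega(n^6)$. In particular, a mixed-integer linear model of the two level objective with $o(n^6)$ inequalities cannot have the exact convex envelope as its relaxation on all instances.

(c) The constants depend on $k$ and $d$ and have not been optimized. Semidefinite constraints of unbounded order are not covered, nor are approximate formulations.

(d) The controls move $W=\Theta(n)$ units along a single link, so the construction needs large availabilities and requirements. Whether the same orders hold for the assignment problem, where all of these equal $1$, is left open.
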